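\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the $5/3$-Approximation for the Maximum Cost\\ on a Line with a Prelocated Facility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of adding one facility to a real line on which a facility already stands. Each of $n\geq2$ agents reports a private location and pays her (expected) distance to the closer facility. For agents who all lie on one side of the prelocated facility, Qin, Fang and Liu gave a randomized mechanism that is strategy-proof in expectation and $5/3$-approximate for the maximum cost. Their proof is a long case analysis. We prove the same theorem, for the same mechanism, in about a page. A single formula for the expected distance to the random facility yields both strategy-proofness and the approximation ratio.

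With one more paragraph, the proof gives a randomized strategy-proof $5/3$-approximation mechanism for agents on both sides, where their upper bound was $2$. We also give short proofs that their deterministic mechanism on the line is strategy-proof, has the best possible deterministic ratio $2$ for the maximum cost, and has ratio $n$ for the social cost ($n-1$ for agents on one side).
\end{abstract}

\noindent\textbf{Keywords:} Facility location game, Prelocated facility, Strategy-proofness, Maximum cost

\section{Introduction}

In a facility location game, a planner chooses where to build from the locations that agents report. An agent will lie if this brings a facility closer to her. The planner therefore looks for a strategy-proof mechanism, under which lying never helps, whose outcome is nearly optimal.

Qin, Fang and Liu \cite{QFL} studied the case in which one facility already exists and a second one, offering the same service, is to be added. On the line they distinguished two settings:
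\begin{itemize}
\item General setting: the agents may be anywhere on the line.
\item Special setting: the agents lie on one half-line that ends at the prelocated facility.
\end{itemize}
For the maximum cost, they showed that the best deterministic ratio is $2$, and that a randomized mechanism achieves $5/3$ in the special setting. The latter result \cite[Theorem 11]{QFL} has by far the longest proof in their paper and is our main subject. We reprove the deterministic result as well.

\subsection{Related Work}

Approximate mechanism design without money goes back to Procaccia and Tennenholtz \cite{PT}. For two facilities on a line under the maximum cost, they proved a tight deterministic bound of $2$, a randomized lower bound of $3/2$ and a randomized upper bound of $5/3$. Their randomized mechanism starts from the two extreme agents and moves both facilities inward by $0$, $d/2$ or $d$, for a suitable $d$, with probabilities $1/2$, $1/3$ and $1/6$. Its strategy-proofness is also proved by a case analysis. Fotakis and Tzamos \cite{FT} obtained the ratio $2$ for any number of facilities. They cover the agents by intervals of equal length and argue from the expected cost of a point in an interval. Our two lemmas are in a similar spirit.

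Chan and Wang \cite{CW} improve the access to a prelocated facility by adding a shortcut, and Qin et al.\ \cite{QWL} connect two regions with prelocated facilities by a bridge. The closest work is \cite{QFL}, which supplies our model, the deterministic mechanism and the randomized mechanism for the special setting. The last of these uses the lottery of \cite{PT} with a cap on $d$. Its strategy-proofness is proved in \cite{QFL} by dividing the instances into four types, subdividing by the agent's location and report, and following the mechanism across as many as four thresholds as the report grows. The ratio takes a second case analysis. We know of no other proof.

\subsection{Our Results}

Our main contribution is a short proof of \cite[Theorem 11]{QFL}, which is contained in Theorem \ref{thm:main} below. It uses only Lemmas \ref{lem:opt} and \ref{lem:lottery} and rests on three observations.
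\begin{enumerate}
\item The branches of the mechanism are one formula, in which $d$ is a maximum of one term per agent. Hence no thresholds need to be followed.
\item A point at distance $u\in[0,d]$ to the left of the rightmost output has expected distance $\max\{d,2u\}/3$ to the new facility. Strategy-proofness reduces essentially to checking the two terms of this maximum.
\item If $r$ is the optimal value, then the point with $u=r$ is an optimal location and $r\leq d\leq2r$. The same formula therefore bounds the maximum cost by $r+2r/3$.
\end{enumerate}
Table \ref{tab} lists the upper bounds (UB) and lower bounds (LB) proved here. No outside result is used.

\begin{table}[h]
\centering
\caption{Bounds on the line proved in this paper. All but the bold one are due to \cite{QFL}.}\label{tab}
\smallskip
\begin{tabular}{cccc}
\toprule
 & \multicolumn{2}{c}{Maximum Cost} & Social Cost\\
\cmidrule(lr){2-3}\cmidrule(lr){4-4}
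Setting & Deterministic & Randomized & Deterministic\\
\midrule
General & UB: 2, LB: 2 & \textbf{UB: 5/3} & UB: $n$\\
Special & UB: 2, LB: 2 & UB: $5/3$ & UB: $n-1$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Remarks.} The bold entry improves the bound $2$ of \cite{QFL}. The lower bound of $2$ already has a short proof \cite{PT,QFL}, which we include for completeness. We do not reprove the other lower bounds of \cite{QFL}, or its results on the circle and on the improvement ratio. Section \ref{sec:disc} notes that one of its improvement ratios needs correcting.

\section{Model}

The prelocated facility is at $0$. Agent $i\in N=\{1,\dots,n\}$, where $n\geq2$, is at $x_i\in\mathbb{R}$, and $\x=(x_1,\dots,x_n)$ is an instance. In the special setting all $x_i\geq0$. If the new facility is at $y$, an agent at $x$ pays $cost(x,y)=\min\{|x|,|x-y|\}$. The maximum cost and the social cost are
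\[
MC(\x,y)=\max_{i\in N}cost(x_i,y),\qquad SC(\x,y)=\sum_{i\in N}cost(x_i,y).
\]

A mechanism $f$ maps each instance to a location, which may be random. We write $cost(x,f(\x))$, $MC(\x,f)$ and $SC(\x,f)$ for the expectations of the three quantities above at $y=f(\x)$. In particular, $MC(\x,f)$ is the expected maximum. The mechanism is \textbf{strategy-proof} if $cost(x_i,f(\x))\leq cost(x_i,f(\x'))$ whenever $\x'$ differs from $\x$ only in coordinate $i$. It is a \textbf{$\gamma$-approximation} for the maximum cost if $MC(\x,f)\leq\gamma\min_yMC(\x,y)$ for every $\x$, and likewise for the social cost.

\medskip
\noindent\textbf{Notations.} For an instance $\x$, let
\[
L=\max\{0,x_1,\dots,x_n\},\qquad a=\max\{0,-x_1,\dots,-x_n\},\qquad r=\min_yMC(\x,y).
\]
Thus $a=0$ in the special setting. A prime marks the value of a quantity at $\x'$. We call $y$ \emph{useless} to an agent at $x>0$ if $y\leq0$ or $y\geq2x$. She then pays $x$, her largest possible cost.

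\section{Line}

We treat the deterministic mechanism first and the randomized mechanisms afterwards. A reader interested only in the main theorem can go from Lemma \ref{lem:opt} directly to Section \ref{sec:special}.

\subsection{General Setting}

\subsubsection{Maximum Cost}

We need no formula for the optimal value $r$. It is enough to express an optimal location in terms of it.

\begin{lemma}\label{lem:opt}
Suppose that $a\leq L\leq R\leq\max\{L,3a\}$. Then $r\geq a$, and
\[
MC(\x,R-s)\leq r+|r-s|\qquad\text{for all }s\in\mathbb{R}.
\]
\end{lemma}

\begin{proof}
The new facility helps agents on only one side of $0$, so $r\geq\min\{a,L\}=a$. An agent with $|x_i|\leq r$ always pays at most $r$. Any other agent has $r<x_i\leq L$. Both she and the agent at $L$ must then be within $r$ of an optimal location, so $x_i\geq L-2r$. Also $x_i>r\geq3a-2r$. Hence $x_i\in[R-2r,R]$. She is thus within $r$ of $R-r$, and within $r+|r-s|$ of $R-s$.
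\end{proof}

\begin{theorem}[{\cite[Theorem 2]{QFL}}]
In either setting, no deterministic strategy-proof mechanism has a ratio below $2$ for the maximum cost.
\end{theorem}

\begin{proof}
Suppose that one does. Put $n-1$ agents at $1$ and the last agent at $2$. Since $r\leq1/2$, the output $y$ has maximum cost below $1$, so $1<y<2$. Now move the last agent to $y$. She can obtain cost $0$ by reporting $2$, so the output must still be $y$. The maximum cost is now $y-1$ while $r\leq(y-1)/2$, a contradiction.
\end{proof}

\begin{mechanism}[{\cite[Mechanism 1]{QFL}}]\label{mec:det}
If $L\geq a$, output $\max\{L,2a\}$. Otherwise output $-\max\{a,2L\}$.
\end{mechanism}

The next proof examines the outputs that one agent can bring about, following the option-set method of Barber\`a and Peleg \cite{BP}.

\begin{theorem}[{\cite[Theorems 3 and 4]{QFL}}]
Mechanism \ref{mec:det} is strategy-proof and is a $2$-approximation for the maximum cost.
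\end{theorem}

\begin{proof}
\textbf{Strategy-proofness.} An agent at $0$ pays nothing. The argument will not depend on how the tie $L=a$ is broken, so by symmetry consider an agent at $x>0$. Let $t$ be the value of $\max\{L,2a\}$ computed from the other agents alone. Whatever she reports, the output is either at most $0$, hence useless, or in $[t,\infty)$. If the truth leads to the first branch, the output is $\max\{x,t\}$, the point of $[t,\infty)$ closest to her. If it leads to the second, then $x\leq L\leq a\leq t/2$, and all of $[t,\infty)$ is useless too.

\textbf{Approximation Ratio.} By symmetry let $L\geq a$. Apply Lemma \ref{lem:opt} with $R=\max\{L,2a\}$ and $s=0$.
\end{proof}

\subsubsection{Social Cost}

Here it suffices to see that no single agent pays more than the optimal social cost.

\begin{theorem}[{\cite[Lemma 6 and Theorem 7]{QFL}}]
For the social cost, Mechanism \ref{mec:det} is an $n$-approximation in the general setting and an $(n-1)$-approximation in the special setting.
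\end{theorem}

\begin{proof}
By symmetry let $L\geq a$. Fix an optimal solution, with social cost $\sigma\geq r\geq a$. If $2a>L$, the output is $2a$ and all agents lie in $[-a,2a]$. Each pays at most $a$, so the total is at most $n\sigma$.

Otherwise, as always in the special setting, the output is $L$, and an agent $k$ at $L$ pays nothing. Let $i\neq k$. If $i$ or $k$ uses the prelocated facility in the optimal solution, then $|x_i|\leq\sigma$, because $|x_i|\leq L$. If both use the new facility, then $L-x_i\leq\sigma$ by the triangle inequality. So $i$ pays at most $\sigma$, and the total is at most $(n-1)\sigma$.
\end{proof}

\subsection{Special Setting}\label{sec:special}

Let $Z$ take the values $0,\frac12,1$ with probabilities $\frac12,\frac13,\frac16$, respectively. We define the mechanism for all real reports, since this does not lengthen the proof. In the special setting, $R$ below is simply the rightmost location $L$.

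\begin{mechanism}\label{mec:rand}
Output $Y=R-dZ$, where $R=\max\{L,3a\}$ and
\begin{equation}\label{eq:d}
d=\min\{MC(\x,R),\,R/3\}=\max_{j\in N}\,\min\{|x_j|,\ R-x_j,\ R/3\}.
\end{equation}
\end{mechanism}

Note that $Y\in[2R/3,R]$. In the special setting this is exactly Mechanism 3 of \cite{QFL}. Indeed, for $L>0$, let $b$ be the largest location in $[0,L/3]$ (or $0$ if there is none), and let $l$ be the smallest location above $L/3$. Then \eqref{eq:d} reads $d=\max\{b,\min\{L-l,L/3\}\}$. So the leftmost output $L-d$ is $L-b$ if $b\geq L-l$, and $\max\{l,2L/3\}$ otherwise. These are the two cases of the definition in \cite{QFL}.

\begin{lemma}\label{lem:lottery}
For all $d\geq0$ and $u\in\mathbb{R}$,
\[
\E|u-dZ|=\max\Big\{\frac d3-u,\ \frac d3,\ \frac{2u}3,\ u-\frac d3\Big\}.
\]
For $0\leq u\leq d$, this equals $\max\{d,2u\}/3$.
\end{lemma}

\begin{proof}
The left side is $\frac12|u|+\frac13|u-\frac d2|+\frac16|u-d|$. On the intervals $(-\infty,0]$, $[0,\frac d2]$, $[\frac d2,d]$ and $[d,\infty)$ it equals the four listed functions, in that order. Being convex in $u$, it is their maximum.
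\end{proof}

\begin{theorem}\label{thm:main}
In the special setting, Mechanism \ref{mec:rand} is strategy-proof and is a $5/3$-approximation for the maximum cost, and this ratio is attained. More generally, for any $\x\in\mathbb{R}^n$:
\begin{enumerate}
\item[(i)] no agent with $x_i\geq0$ gains by any report $x_i'\in\mathbb{R}$;
\item[(ii)] if $L\geq a$, the expected maximum cost is at most $5r/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Strategy-proofness.} An agent at $0$ pays nothing, so let agent $i$ be at $x>0$. Let $c$ be her cost when she is truthful and $c'$ her cost after a misreport. Put $u=R-x\geq0$ and $u'=R'-x$. If $u>0$, the value $R$ is due to another agent. Therefore
\begin{equation}\label{eq:R}
u=0\quad\text{or}\quad R'\geq R.
\end{equation}

\textbf{Case 1} $x\leq2R/3$. Here $R'\geq R$ by \eqref{eq:R}. If $x\leq R/3$, every output $Y'\geq2R'/3\geq2x$ is useless. If $x>R/3$, her own term in \eqref{eq:d} is $R/3$, so $d=R/3$. For each value of $Z$ we then have
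\[
Y'\geq R'(1-Z/3)\geq R(1-Z/3)=Y\geq x,
\]
so the misreport brings the facility no closer.

\textbf{Case 2} $x>2R/3$. Her own term in \eqref{eq:d} is $u$, so $u\leq d$, and Lemma \ref{lem:lottery} gives
\[
c\leq\E|u-dZ|=\max\{2u/3,\ d/3\}\leq R/3.
\]
If $R'>2x$, then $Y'$ is useless with probability at least $1/2$, and $c'\geq x/2>R/3\geq c$. So assume $R'\leq2x$. Then $Y'\in[0,2x]$, hence $c'=\E|u'-d'Z|$, and Lemma \ref{lem:lottery} applies to $c'$ as well.
\begin{itemize}
\item Suppose $d\leq2u$, so that $c\leq2u/3$. By \eqref{eq:R}, either $c=0$, or $c'\geq2u'/3\geq2u/3\geq c$.
\item Suppose $d>2u$, so that $c\leq d/3$. The maximum in \eqref{eq:d} is then attained by some $j\neq i$. When $R$ is replaced by $R'$, the term of $j$ drops by at most $\delta=\max\{R-R',0\}$, so $d'\geq d-\delta$. By \eqref{eq:R}, either $\delta=0$ or $\delta=-u'$. In both cases $c'\geq d'/3+\delta\geq d/3\geq c$.
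\end{itemize}

\textbf{Approximation Ratio.} Let $L\geq a$. All agents lie in $[-R/3,R]$, so $r\leq MC(\x,2R/3)\leq R/3$. Lemma \ref{lem:opt} with $s=0$ gives $r\leq MC(\x,R)\leq2r$. Hence $r\leq d\leq2r$ by \eqref{eq:d}. By Lemmas \ref{lem:opt} and \ref{lem:lottery},
\[
\E\,MC(\x,R-dZ)\leq r+\E|r-dZ|=r+\frac{2r}3=\frac{5r}3.
\]

\textbf{Tight Example.} Put one agent at $3$, one at $6$ and all others at $0$, so that $r=3/2$. The outputs $6,5,4$ have maximum costs $3,2,2$, and the expectation is $5/2=5r/3$.
\end{proof}

\subsection{Discussion}\label{sec:disc}

Mechanism \ref{mec:det} keeps its output at distance at least $2a$ from $0$ when it builds on the right, and symmetrically on the left. An agent who pulls the facility over to her own side therefore finds it useless. The term $3a$ in Mechanism \ref{mec:rand} adapts this idea of \cite{QFL} to the lottery, since it ensures $Y\geq2R/3\geq2a$. This is all that the general setting requires.

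\begin{mechanism}\label{mec:gen}
If $L\geq a$, run Mechanism \ref{mec:rand} on $\x$. Otherwise run it on $-\x$ and negate the output.
\end{mechanism}

\begin{theorem}
In the general setting, Mechanism \ref{mec:gen} is strategy-proof and is a $5/3$-approximation for the maximum cost.
\end{theorem}

\begin{proof}
The ratio follows from Theorem \ref{thm:main}(ii) and reflection. For strategy-proofness the tie-breaking again plays no role, so consider an agent at $x>0$. A misreport that leads to the second branch gives an output at most $0$, which is useless. Suppose that it leads to the first branch. If the truth does too, Theorem \ref{thm:main}(i) applies. If not, then $x\leq L\leq a$. Since $a$ is due to another agent, $a'\geq a$, and every output $Y'\geq2a'\geq2x$ is useless.
\end{proof}

The tight example above also bears on the improvement ratio of \cite[Section 5]{QFL}, which is the supremum of $\big(MC(\x,0)-r\big)/\big(MC(\x,0)-MC(\x,f)\big)$ over all instances. The bound $15/13$ is stated there for the randomized mechanism in the special setting. On $\x=(0,3,6)$, however, the quotient is $(6-\frac32)/(6-\frac52)=9/7>15/13$, so that bound does not hold as stated.

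\section{Conclusions and Open Problems}

We proved the $5/3$-approximation theorem of Qin, Fang and Liu from a single expression for their mechanism and a single formula for the expected distance. The argument extends to agents on both sides of the prelocated facility. We also gave short proofs of the guarantees of their deterministic mechanism on the line.

For the maximum cost on the line, the best randomized ratio in both settings now lies between $3/2$ \cite[Theorem 5]{QFL} and $5/3$, and we leave its exact value open. It would also be interesting to know whether a randomized strategy-proof mechanism can achieve a ratio below $2$ on a circle with a prelocated facility.

\begin{thebibliography}{9}

\bibitem{QFL}
Qin, G., Fang, Q., Liu, W.: Mechanism design for facility location games under a prelocated facility. arXiv:2608.30292 (2026)

\bibitem{PT}
Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Transactions on Economics and Computation \textbf{1}(4), Article 18 (2013)

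\bibitem{FT}
Fotakis, D., Tzamos, C.: Strategyproof facility location for concave cost functions. In: Proceedings of the 14th ACM Conference on Electronic Commerce, pp.\ 435--452 (2013). arXiv:1305.3333

\bibitem{CW}
Chan, H., Wang, C.: Mechanism design for improving accessibility to public facilities. In: Proceedings of the 2023 International Conference on Autonomous Agents and Multiagent Systems, pp.\ 2116--2124 (2023)

\bibitem{QWL}
Qin, G., Wang, C., Lin, J., Fang, Q., Liu, W.: Mechanism design for locating a bridge between regions with prelocated facilities. arXiv:2607.04309 (2026)

\bibitem{BP}
Barber\`a, S., Peleg, B.: Strategy-proof voting schemes with continuous preferences. Social Choice and Welfare \textbf{7}, 31--38 (1990)

\end{thebibliography}
\end{document}
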